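\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem*{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\Z}{\mathbb Z}
\newcommand{\err}{\operatorname{err}}
\newcommand{\sgn}{\operatorname{sgn}}

\title{Slab order, interface tension and planar stability\\
for the Gaussian spin glass on the ordered Nishimori line}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The nearest-neighbour Ising spin glass on $\Z^d$, $d\ge2$, with independent Gaussian couplings is studied on the Nishimori line. The multicritical point is defined by the magnetization under fixed boundary conditions. At every point of the line strictly below the multicritical temperature, thick two-dimensional slabs with free boundaries are proved to have long-range order, and a domain wall is proved to cost a free energy proportional to its area. Hence the multicritical points of slabs converge to that of the full lattice. For $d=2$, ferromagnetic order is shown to persist away from the line, in an open region of the phase diagram containing all these points. The proofs rest on a coarse graining derived from entropy inequalities and do not assume weak disorder.
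\end{abstract}

\section{Introduction}

Much of what is known about the ordered phase of the Ising ferromagnet comes from two bounds, valid at every temperature below the critical one:
\begin{equation}
\inf_{i,j}\,\langle S_iS_j\rangle^{\rm free}_{\rm slab}>0,
\qquad \log\frac{Z_n^+}{Z_n^\pm}\ge c\,n^{d-1}.
\label{ferro}
\end{equation}
The first says that a sufficiently thick two-dimensional slab is already ordered. It is due to Bodineau \cite{Bo} and is the analogue of the Grimmett--Marstrand theorem for percolation \cite{GM}. The second, due to Lebowitz and Pfister \cite{LP}, says that an interface forced through a box of size $n$ has a positive tension. Such bounds allow the whole ordered phase to be coarse grained into a system at very low temperature \cite{Pi}. Their proofs, like the recent extensions \cite{DERST,GKPPS}, use positive association and percolation clusters. Frustration removes both tools.

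For the Gaussian spin glass on the Nishimori line (NL) \cite{Ni}, Morita, Nishimori and Contucci \cite{MNC} proved Griffiths inequalities. These make the ordered part of the NL a half-line, ending at the multicritical point, and show that the cubic lattice has a multicritical temperature at least that of the square lattice. They do not say whether slabs approach the cubic value, whether domain walls have a tension, or whether the order survives when one leaves the line. To our knowledge, order with such properties has been established for the nearest-neighbour model only at weak disorder, by contour or multiscale arguments \cite{HM,AMMSS}. Positivity of the tension is described as a belief in \cite[section V B]{Ni26}. The closest work is that of El Alaoui \cite{EA}, who introduced block spins for the $\pm J$ model and renormalized it up to a threshold. He adds weak interactions of long range and makes an unproved regularity assumption on the free energy.

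Here we prove both bounds (\ref{ferro}) for the Gaussian model in every dimension $d\ge2$, on the whole NL strictly below the multicritical temperature. In two dimensions we also prove that each of these points has a ferromagnetic neighbourhood in the phase diagram. The main idea is that the relative orientation of two replicas is insensitive to a little noise in the couplings, and therefore carries little entropy. If domain walls were cheap, one could locate many defects of the disorder with fewer bits than independence allows.

Section 2 contains the inequalities and their proofs, and section 3 their consequences for the phase diagram. Two technical lemmas are proved in the appendices.

\section{Inequalities}

For a nearest-neighbour bond $e=\{i,j\}$ of $\Z^d$ write $S_e=S_iS_j$, where $S_i=\pm1$. The Boltzmann weight is
\begin{equation}
\exp\Big(\beta\sum_eJ_eS_e\Big),
\end{equation}
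with independent Gaussian $J_e$ of mean $t$ and variance $t$. Every Gaussian model with positive mean and positive temperature can be written in this way. The NL is $\beta=1$, and $t$ is the parameter $x^2$ of \cite{MNC}. We stay on the NL unless $\beta$ is mentioned. Thermal and disorder averages are $\langle\cdot\rangle$ and $[\cdot]$. Distances are in the maximum norm, and $\Lambda_n=[-n,n]^d\cap\Z^d$. The superscript $+$ means that all spins outside the box are up.

If each bond has its own parameter $t_e$, the inequalities of \cite{MNC} read
\begin{equation}
\frac{\partial}{\partial t_e}[\log Z]=\tfrac12\big(1+[\langle S_e\rangle]\big)\ge0,
\qquad
\frac{\partial}{\partial t_e}[\langle S_C\rangle]\ge0,
\label{griffiths}
\end{equation}
for any product $S_C$ of spins. Averaged correlations increase with the volume under free boundary conditions and decrease under fixed ones. The magnetization and the multicritical point are
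\begin{equation}
m(t)=\lim_{n\to\infty}[\langle S_0\rangle^+_{\Lambda_n}],
\qquad t_c=\inf\{t:\ m(t)>0\}.
\end{equation}
Let $\Sigma_k=\Z^2\times\{-k,\dots,k\}^{d-2}$. Let $Z_n^\pm$ be the partition function of $\Lambda_n$ when the outside spins are up for $i_d\ge0$ and down for $i_d<0$.

\begin{theorem}
Let $d\ge2$ and $t>t_c$. There are $c>0$ and $k<\infty$ such that, on the NL,
\begin{align}
[\langle S_iS_j\rangle]^{\rm free}_{\Sigma_k}&\ge c
&&\text{for all }i,j\in\Sigma_k,\label{I1}\\
[\log(Z_n^+/Z_n^\pm)]&\ge c\,n^{d-1}
&&\text{for all large }n.\label{I2}
\end{align}
If $d=2$, then for every $\varepsilon>0$ all $(t',\beta)$ in some neighbourhood of $(t,1)$ satisfy
\begin{equation}
[\langle S_0\rangle^+_{\Lambda_n}]_{t',\beta}\ge m(t)-\varepsilon
\qquad\text{for all }n.\label{I3}
\end{equation}
\end{theorem}

We first prove a finite-size criterion, Lemma \ref{fsc}, and then deduce the three inequalities from it.

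\subsection{Block spins}

We use gauge symmetry in its Bayesian form \cite{Ni,Iba}. Let $\sigma_i$ be independent fair signs and $Y^s_e=s\sigma_e+W_e(s)$, with independent Brownian motions $W_e$. A gauge transformation of couplings is written $(Y\sigma)_e=Y_e\sigma_e$. Then $J=Y^s\sigma$ is the disorder with parameter $s$, and it is independent of $\sigma$.

Let $Y_\Omega$ denote the variables on bonds inside a box $\Omega$. Given $Y_\Omega$, the law of $\sigma$ in $\Omega$ is the free Gibbs measure with couplings $Y$. A second sample $\sigma'$ from this measure is called a \emph{replica}. The product $S=\sigma\sigma'$ is a Gibbs sample for $J$. Consequently
\begin{equation}
[\langle S_C\rangle]^{\rm free}_\Omega=E\big(E(\sigma_C\mid Y_\Omega)^2\big),
\qquad JS=Y\sigma'\ \text{ has the same law as }J.
\label{gauge}
\end{equation}
The same holds for fixed boundary conditions if one also conditions on $\sigma$ outside $\Omega$ and on the boundary bonds. For $r<s$,
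\begin{equation}
Y^r=\frac rs\,Y^s+\sqrt{\frac{r(s-r)}s}\;\xi,
\label{degrade}
\end{equation}
where $\xi$ is a standard Gaussian field independent of $(\sigma,Y^s)$.

By (\ref{griffiths}) the limiting pressure is convex in $t$. Fix three points $t_c<t_1<t_2<t_3<t$ where it is differentiable. We call them \emph{levels} and put $m_1=m(t_1)>0$.

A sign \emph{can be guessed with error $\delta$} from some data if a function of the data equals it with probability at least $1-\delta$. For $\delta\le\frac12$ its conditional entropy is then at most the binary entropy $h_2(\delta)$. Conversely, the smallest error is at most the conditional entropy. Entropy is denoted by $H$, and logarithms are natural.

\begin{lemma}\label{blocks}
For every $\delta>0$ there is an odd $N$ with the following property. Let $\Delta_b$, $b\in\Z^d$, be the cube of side $N$ centred at $Nb$. For each level $s$ there are signs $a_b^s(Y^s,\sigma)$, translates of one another and depending only on the variables in $\Delta_b$, such that:
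\begin{enumerate}
\item[(a)] $a_b^s$ is odd in $\sigma$, and $a_b^s(Y,\sigma)a_b^s(Y,\sigma')$ is invariant under gauge transformations of $(Y,\sigma,\sigma')$.
\item[(b)] $a_b^s$ can be guessed with error $\delta$ from $Y^s$ and the spins outside any given finite set, and $a_b^sa_{b'}^s$ can be guessed with error $2\delta$ from $Y^s$ alone. Here $Y^s$ is known on all of $\Z^d$.
\item[(c)] For levels $r<s$, the product $a_b^ra_b^s$ can be guessed with error $\delta$ from $(Y^r_{\Delta_b},Y^s_{\Delta_b})$.
\item[(d)] There is an average $\psi_b$ of terms $v_i\sigma_i$ over a fixed subcube of $\Delta_b$, where the $v_i\in[-1,1]$ are functions of $Y^s_{\Delta_b}$, such that $a_b^s\psi_b\ge0$ and $P(|\psi_b|\le m_1^2/4)\le\delta$.
\end{enumerate}
\end{lemma}

The proof is in Appendix A. Below, $C_d$ denotes constants depending only on $d$, while $C_1,C_2$ depend only on the levels. We take $\delta$ small in terms of these. Other constants may depend on $\delta$.

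For two replicas, the \emph{label} of block $b$ is their relative orientation there:
\begin{equation}
\lambda_b=a_b(Y,\sigma)\,a_b(Y,\sigma')=a_b(J,\mathbf 1)\,a_b(J,S).
\label{label}
\end{equation}
Let $\Omega(L)$ be the union of the $\Delta_b$ with $b\in\Lambda_L$. For replicas at level $s$ in $\Omega(L)$ put
\[
\err_s(z,L)=P(\lambda_0\ne\lambda_z)
=\tfrac12\Big(1-E\big(E(a^s_0a^s_z\mid Y^s_{\Omega(L)})^2\big)\Big).
\]
This lies between the smallest error in guessing $a^s_0a^s_z$ from $Y^s_{\Omega(L)}$ and twice that error. It decreases in $L$, to a limit at most $4\delta$. The difficulty is to make it small when $L$ is only a fixed multiple of $|z|$.

\subsection{An entropy bound}

Fix levels $r<s$ and take replicas at level $s$ in $\Omega=\Omega(2L)$. In this subsection and the next, $\Theta\ge1$ is any number such that
\begin{equation}
H\big((a^r_b)_{b\in Q}\mid Y^r_\Omega\big)\le\Theta+\sqrt\delta\,|Q|
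\qquad\text{for all }Q\subset\Lambda_L.
\label{hyp}
\end{equation}

We need two properties of Gaussian measures. The first is Talagrand's inequality \cite{Ta}. If $X$ has relative entropy $h$ with respect to a vector $\tilde X$ of independent Gaussians of variance $s$, they can be coupled so that $E\|X-\tilde X\|_2^2\le2sh$.

The second is Nelson's inequality \cite{Ne}. If $(X_e,X'_e)$ are independent Gaussian pairs of correlation $\rho\ge0$, then $Ef(X)g(X')\le\|f\|_{1+\rho}\|g\|_{1+\rho}$. Suppose another law of $(X,X')$ has relative entropy $K_{12}$ with respect to this one, and that its marginals have relative entropies $K_1,K_2$. Take for $f^{1+\rho}$ and $g^{1+\rho}$ the marginal densities. The variational formula for relative entropy gives
\begin{equation}
K_1+K_2\le(1+\rho)K_{12}.
\label{nelson}
\end{equation}

\begin{lemma}\label{entropy}
Let $\mathcal A$ be an event determined by the labels, with $P(\mathcal A)=e^{-h}$. Under $P(\cdot\mid\mathcal A)$, the labels $\lambda_Q$ in any set $Q\subset\Lambda_L$ satisfy
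\[
H(\lambda_Q)\le C_1\big(h+\Theta+\sqrt\delta\,|Q|\big).
\]
\end{lemma}

\begin{proof}
We work under the conditioned law. It is gauge invariant, so each of $\sigma,\sigma'$ is uniform and independent of $(J,S)$, and hence of the labels.

The field $J'=Y\sigma'$ has relative entropy at most $h$ with respect to the unconditioned disorder. Given $J'$, draw $\tilde J$ from Talagrand's coupling. With a fresh standard Gaussian field $\xi$, set
\[
U=\frac rs\,\tilde J\sigma'+\sqrt{\frac{r(s-r)}s}\;\xi .
\]
Then $(\sigma',U)$ has exactly the unconditioned law of $(\sigma,Y^r)$. The conditional law of $U$ differs from the one prescribed by (\ref{degrade}) through a shift, of mean relative entropy
\[
\kappa=\frac{r}{2s(s-r)}\,E\|J'-\tilde J\|_2^2\le\frac{rh}{s-r}.
\]
Thus $(\sigma,Y,U)$ and $(\sigma',Y,U)$ both have relative entropy at most $h+\kappa\le h':=sh/(s-r)$ with respect to the unconditioned law of $(\sigma,Y^s,Y^r)$. We call the latter the reference law.

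We first show that $(\sigma,U)$ nearly determines the labels. Let $\phi_b$ be the indicator that the guess of Lemma \ref{blocks}(c), computed from $(Y,U)$, differs from $a_b^s(Y,\sigma)a_b^r(U,\sigma)$. Define $\phi'_b$ likewise with $\sigma'$. The same guess appears in both, so
\begin{equation}
\lambda_b=(-1)^{\phi_b+\phi'_b}\,a_b^r(U,\sigma)\,a_b^r(U,\sigma').
\label{recover}
\end{equation}
Under the reference law the $\phi_b$ are independent, with means at most $\delta$. For $\alpha>0$ we therefore have
\begin{align*}
\alpha\,E\sum_{b\in Q}\phi_b&\le h'+|Q|\log(1+\delta e^{\alpha}),\\
H(\phi_Q)&\le\alpha\,E\sum_{b\in Q}\phi_b+|Q|\log(1+e^{-\alpha}).
\end{align*}
The choice $e^\alpha=\delta^{-1/2}$ gives $H(\phi_Q)\le h'+2\sqrt\delta|Q|$, and the same bound holds for $\phi'_Q$. By (\ref{recover}), and (\ref{hyp}) applied to $(\sigma',U)$,
\begin{equation}
H(\lambda_Q\mid\sigma,U)\le\Theta+2h'+5\sqrt\delta\,|Q|.
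\label{half1}
\end{equation}

Next we show that $(\sigma,U)$ misses a fixed fraction of their entropy. Condition on $(\sigma,\lambda_Q)$ and apply (\ref{nelson}) to $(Y,U)$, relative to the reference law given $\sigma$. Here $\rho=\sqrt{r/s}$. After averaging, $K_1\le h+H(\lambda_Q)$ and $K_{12}\le K_1+\kappa$. Since $\sigma$ is independent of $\lambda_Q$, the mutual information satisfies
\begin{equation}
I(\lambda_Q;\sigma,U)\le K_2\le\rho K_1+(1+\rho)\kappa\le\rho H(\lambda_Q)+2h'.
\label{half2}
\end{equation}
Adding (\ref{half1}) and (\ref{half2}) gives $(1-\rho)H(\lambda_Q)\le\Theta+4h'+5\sqrt\delta|Q|$.
\end{proof}

\subsection{Searching for domain walls}

Keep conditioning on $\mathcal A$. A \emph{record} is any function $T$ of the labels, and its \emph{cost} is $h(T)=h+\Theta+H(T)$. The next step is a form of the pinning argument of \cite{Mo}.

\begin{lemma}\label{predict}
Let $T$ be a record, and let $(b_i)_{i\in I}$ be blocks in $\Lambda_L$ determined by $T$, with $I$ a fixed finite set. There is a record $T'$ which determines $T$, has $h(T')\le C_2h(T)$, and allows $\lambda_{b_i}$ to be guessed with error $C_2\sqrt\delta$ on average over $i$.
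\end{lemma}

\begin{proof}
Let $k=\lceil h(T)/\sqrt\delta\rceil$. Apply Lemma \ref{entropy} to each event $\mathcal A\cap\{T=\tau\}$ and average over $\tau$. For any $i_1,\dots,i_k$ this gives
\[
H(\lambda_{b_{i_1}},\dots,\lambda_{b_{i_k}}\mid T)\le3C_1h(T).
\]
Average over independent uniform indices and use the chain rule. For some $j<k$ and some $i_1,\dots,i_j$, the record $T'=(T,\lambda_{b_{i_1}},\dots,\lambda_{b_{i_j}})$ satisfies
\[
\frac1{|I|}\sum_iH(\lambda_{b_i}\mid T')\le\frac{3C_1h(T)}k\le3C_1\sqrt\delta .
\]
Take $C_2=3C_1+1$.
\end{proof}

Group the blocks into cubes $X_x=Mx+[0,M)^d$, and put $X_x^*=Mx+[0,2M)^d$. Call $x$ \emph{mixed} if each of the two labels occurs at least $M^d/2$ times in $X_x^*$.

\begin{lemma}\label{mixed}
Let $\delta$ be small. For every $p>0$ there is $M$, independent of $L$ and $\Theta$, such that for large $L$
\[
P(\text{all }x\in A\text{ are mixed})\le e^\Theta p^{|A|}
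\]
whenever $X_x^*\subset\Lambda_L$ for all $x\in A$.
\end{lemma}

\begin{proof}
Let $\mathcal A$ be this event. We may assume that it has positive probability $e^{-h}$, and we condition on it. Fix an even integer $K\ge C_2^4$ and take $2M=K^q$.

A \emph{segment} is a coordinate direction together with an ordered pair of blocks, possibly equal, on a line in that direction. It is \emph{broken} if its ends have different labels. Let $I$ be the disjoint union, over $x\in A$, of the sets of segments in $X_x^*$. Then $|I|=d(2M)^{d+1}|A|$, and a pair of neighbouring blocks lies in at most $\nu=2^d(2M)^2$ of these segments.

If $x$ is mixed, two independent uniform blocks of $X_x^*$ have different labels with probability at least $2^{-d-1}$. Pass from one to the other by changing one coordinate at a time. This shows that a fraction at least $c_0=2^{-d-1}/d$ of $I$ is broken.

We look for a broken pair of neighbours in every segment at once, by a search with backtracking as in \cite{FRPU}. Each $i\in I$ has a stack of nested segments, initially containing only $i$. Start with the constant record and perform $2q$ rounds of the following steps.
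\begin{enumerate}
\item Divide the top segment of each stack into $K$ pieces of lengths as equal as possible, allowing length zero.
\item Use Lemma \ref{predict} to enlarge the record and guess the labels at all the $(K+1)|I|$ division points.
\item If the guesses at the ends of the top segment differ, add to the stack a piece whose guessed ends differ. Otherwise remove the top segment, unless it is the only one.
\end{enumerate}
The stacks are functions of the current record, so step 2 is legitimate. The final record satisfies
\begin{equation}
h(T)\le C_2^{2q}(h+\Theta)\le(2M)^{1/2}(h+\Theta).
\label{cheap}
\end{equation}

Suppose $i$ is broken. Define its score as the number of broken segments in its stack minus the number of unbroken ones. The score starts at $1$. It increases by $1$ in a round where all $K+1$ guesses for $i$ are correct, and decreases by at most $1$ in any other round. If at most $q/2$ rounds contain an error, the final stack has at least $q+1$ broken segments. The segment $q$ places above the bottom has length at most $1$ and contains one of them. It is therefore a broken pair of neighbours.

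By Markov's inequality, more than $q/2$ rounds contain an error with probability at most $4(K+1)C_2\sqrt\delta$, on average over $i$. This is at most $c_0/2$ for small $\delta$, whatever the value of $q$. For a pair $f$ of neighbouring blocks, let $n_f=n_f(T)\le\nu$ count the stacks having $f$ exactly $q$ places above the bottom. We have shown that
\begin{equation}
E\sum_fn_f\mathbf 1\{f\text{ is broken}\}\ge c_0|I|/2.
\label{found}
\end{equation}

By Lemma \ref{blocks}(b) and martingale convergence, there is a range $R$, independent of $M$, such that $a_b^sa_{b'}^s$ can be guessed with error $3\delta$ from $Y$ within $R$ blocks of $f=(b,b')$. If $f$ is broken, this guess fails for $\sigma$ or for $\sigma'$. Let $\phi_f$ indicate failure for $\sigma$. Before conditioning, the $\phi_f$ split into a bounded number $C_R$ of classes of independent variables. H\"older's inequality and the bound $e^y-1\le2y$ on $[0,1]$ give, for deterministic $0\le n_f\le\nu$ with sum at most $|I|$,
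\[
\log E\exp\Big(\frac1{\nu C_R}\sum_fn_f\phi_f\Big)\le\frac{6\delta|I|}{\nu C_R}.
\]
Now use $E(X\mid\mathcal B)\le\log Ee^X-\log P(\mathcal B)$ for each event $\mathcal B=\mathcal A\cap\{T=\tau\}$, and argue in the same way for $\sigma'$. The left side of (\ref{found}) is then at most $2\nu C_Rh(T)+12\delta|I|$. For $\delta\le c_0/48$ it follows that
\[
h(T)\ge\frac{c_0|I|}{8\nu C_R}\ge\frac{c_0}{8C_R}M^{d-1}|A|.
\]
Together with (\ref{cheap}) this gives $h+\Theta\ge cM^{d-3/2}|A|$, with $c>0$ independent of $M$. Since $d\ge2$, it suffices to take $q$ large.
\end{proof}

\subsection{A finite-size criterion}

\begin{lemma}\label{fsc}
For small $\delta$, all large $\ell$ and every coordinate unit vector $\mathbf e$,
\[
\err_{t_3}(\ell\mathbf e,40\ell)\le C_d\delta .
\]
\end{lemma}

\begin{proof}
We first show that (\ref{hyp}) implies, for large $L$,
\begin{equation}
\err_s(z,4L)\le C_d\delta+C|z|\,\Theta L^{-d}\qquad(|z|\le L/10),
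\label{step}
\end{equation}
with $C$ independent of $L$ and $\Theta$.

Take $M$ from Lemma \ref{mixed}. Let $n$ be the largest multiple of $4$ with $(n+2)M\le L$. Form clusters of mixed points of $\Lambda_n$, two points being adjacent if their distance is $1$. Let $N_k$ be the total size of the clusters having at least $k$ points. Sum the bound of Lemma \ref{mixed} over families of disjoint connected sets $A$ of size at least $k$. This gives $Ee^{N_k}\le e^\Theta\prod_A(1+(ep)^{|A|})$. For $p$ small enough, therefore,
\[
EN_k\le\Theta+|\Lambda_n|\sum_{j\ge k}(C_dp)^j\le\Theta+\delta2^{-k}|\Lambda_n| .
\]

Let $\Phi_x$ be the majority label in $X_x$, with ties resolved as $+$. If $\Phi_x\ne\Phi_{x+\mathbf e}$, then $x$ is mixed. Suppose that $\Phi_x\ne\Phi_{x+j\mathbf e}$, where $x\in\Lambda_{n/4}$ and $1\le j\le n/4$. Consider the Peierls contours of $\Phi$ in a coordinate plane through these two points. One of them crosses the segment between the points, and either surrounds exactly one point or reaches the boundary of $\Lambda_n$. Hence, for some $0\le i<j$, the point $x+i\mathbf e$ lies in a cluster of size at least $\min(i+1,j-i)$. Summing over $x$ and $i$,
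\[
\sum_{x\in\Lambda_{n/4}}P(\Phi_x\ne\Phi_{x+j\mathbf e})\le j\Theta+2\delta|\Lambda_n| .
\]
So one of these probabilities is at most $4^d(2\delta+j\Theta/|\Lambda_n|)$.

For large $L$, two blocks of $\Lambda_L$ at distance at most $M$ have different labels with probability at most $5\delta$. In particular $P(\lambda_{Mx}\ne\Phi_x)\le10\delta$. Thus, for some $b\in\Lambda_L$,
\[
P(\lambda_b\ne\lambda_{b+jM\mathbf e})\le C_d\delta+Cj\Theta L^{-d}.
\]
By translation invariance and monotonicity in the domain, this holds for every $b\in\Lambda_L$ when the replicas are taken in $\Omega(4L)$. One can join $0$ to $z$ by at most $d$ such steps and one step of length at most $M$. This proves (\ref{step}).

We use (\ref{step}) twice. First take $(r,s)=(t_1,t_2)$. By Lemma \ref{blocks}(b) and the Markov property, each $a^r_b$ can be guessed with error $\delta$ from $Y^r_\Omega$ and the boundary spins of $\Omega$. Since $h_2(\delta)\le\sqrt\delta$ for small $\delta$, condition (\ref{hyp}) holds with $\Theta=CL^{d-1}$. Hence there is $\alpha>0$ such that
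\[
\err_{t_2}(z,L)\le C_d\delta\qquad\text{for }|z|\le\alpha L\text{ and large }L .
\]

Now take $(r,s)=(t_2,t_3)$. Choose a subset of $\Lambda_L$, of size bounded in $L$, that comes within $\alpha L$ of every point of $\Lambda_L$. Given the block spins on this subset and $Y^r_\Omega$, each $a_b^r$ with $b\in\Lambda_L$ can be guessed with error $C_d\delta$. Since $h_2(C_d\delta)\le\sqrt\delta$ for small $\delta$, condition (\ref{hyp}) holds with $\Theta$ independent of $L$. Apply (\ref{step}) with $L=10\ell$ and let $\ell$ grow.
\end{proof}

\subsection{Proof of the first and second inequalities}

We work at level $t_3$ and fix $\ell$ as in Lemma \ref{fsc}. The blocks $b\in\ell\Z^d$ form the \emph{coarse lattice}, whose edges we call \emph{links}. A link $f=(b,b')$, with $b'=b+\ell\mathbf e$, is \emph{broken} for $(J,S)$ if $\lambda_b\ne\lambda_{b'}$.

Let $\chi_f(J)$ be the thermal average of $\lambda_b\lambda_{b'}$ in the free box $Nb+\Omega(40\ell)$. By (\ref{label}) and Lemma \ref{blocks}(a), $\lambda_b(J,SS')=\lambda_b(J,S)\lambda_b(JS,S')$. So, for every configuration $S$,
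\begin{equation}
\chi_f(JS)=\lambda_b(J,S)\,\lambda_{b'}(J,S)\,\chi_f(J).
\label{cocycle}
\end{equation}
Call $f$ \emph{faulty} for $J$ if $\chi_f(J)\le0$. By (\ref{cocycle}), a broken link is faulty for $J$ or for $JS$.

A link is faulty with probability at most $1-[\chi_f]\le C_d\delta$. Links with disjoint boxes are faulty independently, and each box meets at most $C_d$ others. Therefore
\begin{equation}
P(\text{at least half of $j$ given links are faulty})\le\zeta^j,
\label{peierls}
\end{equation}
where $\zeta\to0$ as $\delta\to0$. If $S$ is a Gibbs sample, (\ref{gauge}) shows that $j$ given links are all broken with probability at most $2\zeta^j$. A dual circuit of broken links then surrounds a given site of a coarse plane with probability at most
\begin{equation}
\eta=\sum_{j\ge4}2j(3\zeta)^j,
\label{eta}
\end{equation}
which also tends to zero with $\delta$.

\medskip\noindent\emph{Slabs.}
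Take $k=41\ell N$, so that $\Sigma_k$ contains the boxes of all links in its central plane. Let $b,b'$ be coarse sites of this plane, and take replicas in a large free box of the slab. If $\lambda_b\ne\lambda_{b'}$, either a dual circuit of broken links surrounds $b$ or $b'$, or a dual path of broken links runs from a fixed path between them to the edge of the box. The probability of the second event vanishes as the box grows.

Hence $a_ba_{b'}$ has a guess $G=\pm1$, based on $Y^{t_3}$ in the slab, with error $2\eta$. By Lemma \ref{blocks}(d), for small $\delta$,
\[
E(G\psi_b\psi_{b'})\ge\frac{m_1^4}{16}(1-2\delta-2\eta)-2\eta\ge\frac{m_1^4}{32}.
\]
So $E(Gv_{i'}v_{j'}\sigma_{i'}\sigma_{j'})\ge m_1^4/32$ for some $i'\in\Delta_b$ and $j'\in\Delta_{b'}$.

Given $i,j\in\Sigma_k$, choose $b,b'$ nearest to them. Then $\sigma_i\sigma_{i'}\sigma_j\sigma_{j'}$ is the product of $\sigma_e$ over a bounded number of distinct bonds of the slab. Multiply $Gv_{i'}v_{j'}$ by the signs of $Y_e^t-Y_e^{t_3}$ on these bonds. Each sign equals $\sigma_e$ with a fixed probability greater than $\frac12$, independently of everything else. We obtain an estimate of $\sigma_i\sigma_j$, bounded by $1$, whose correlation with $\sigma_i\sigma_j$ is bounded below uniformly in $i,j$. By (\ref{degrade}), $Y^{t_3}$ adds no information to $Y^t$. Thus (\ref{gauge}) and the Cauchy--Schwarz inequality give (\ref{I1}).

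\medskip\noindent\emph{Interfaces.}
Consider a finite system with fixed boundary conditions and partition function $Z$. Let $J^\Gamma$ be $J$ with the signs reversed on a set $\Gamma$ of its bonds, and let $Z^\Gamma$ be the resulting partition function.

The law of $J$ has density proportional to $\exp\sum J_e$ with respect to a measure invariant under sign changes. Averaging over the allowed configurations $S$ shows that $Z^\Gamma/Z$ is the likelihood ratio between the laws of the gauge orbits of $J^\Gamma$ and of $J$. So $[(Z^\Gamma/Z)^{1/2}]$ is the Hellinger affinity of these two laws. The operation (\ref{degrade}) acts on orbits, and therefore the affinity is non-increasing in $t$.

Suppose that $\mathcal E$ is a set of coupling fields such that
\begin{equation}
J\notin\mathcal E\quad\Longrightarrow\quad J^\Gamma S\in\mathcal E\ \text{ for every allowed }S.
\label{cover}
\end{equation}
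The orbit of $J$ lies inside $\mathcal E$ with probability at most $P(\mathcal E)$. The orbit of $J^\Gamma$ fails to do so with probability at most $P(\mathcal E)$. By the Cauchy--Schwarz inequality,
\begin{equation}
[(Z^\Gamma/Z)^{1/2}]\le2P(\mathcal E)^{1/2}.
\label{affinity}
\end{equation}

Now let $\Gamma$ consist of the bonds joining $\Lambda_n$ to the outside down spins, so that $Z^\Gamma=Z_n^\pm$. In the cylinder $[-n,n]^{d-1}\times\Z$ we have $J^\Gamma S=JS^*$. Here $S^*$ equals $S$ in $\Lambda_n$, is $+1$ above it and is $-1$ below it. The labels of $(J,S^*)$ are $+1$ above the box and $-1$ below.

Choose $n'\ge cn^{d-2}$ vertical planar rectangles of the coarse lattice, of width at least $cn$, running from just below $\Lambda_n$ to just above it. Place them so that their links have boxes in the cylinder, and so that different rectangles use disjoint sets of couplings. Each rectangle is crossed horizontally by a dual path of broken links.

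Let $\mathcal E$ be the event that at least half of the rectangles have a horizontal dual crossing on which at least half of the links are faulty. Then (\ref{cover}) holds. By (\ref{peierls}), a given rectangle has such a crossing with probability at most $e^{-cn}$, so $P(\mathcal E)\le2^{n'}e^{-cnn'/2}$. For large $n$ we obtain
\begin{equation}
[(Z_n^\pm/Z_n^+)^{1/2}]\le e^{-cn^{d-1}},
\label{halfmoment}
\end{equation}
first at $t_3$ and then, by monotonicity, at $t$. Jensen's inequality gives (\ref{I2}).

\subsection{Proof of the third inequality}

Let $d=2$. For a rectangle $D$ of the dual lattice, fix all spins outside $D$ to be up. A configuration is described by its contours, that is, the set $F$ of edges of $D$ that cross bonds with $S_e=-1$. Let $\partial F$ be the set of vertices of odd degree in $F$. The Gibbs measure lives on the sets with $\partial F=\emptyset$ and has weights $w(F)=\prod_{e\in F}e^{-2\beta J_e}$. For dual vertices $u,v\in D$ define
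\[
g_D(u,v)=\sum_{\partial F=\{u\}\triangle\{v\}}w(F)\Big/\sum_{\partial F=\emptyset}w(F).
\]
This equals $Z^\Gamma/Z$ for any path $\Gamma$ from $u$ to $v$ in $D$. At the point $(t,1)$ we claim that
\begin{equation}
[g_D(u,v)^{1/2}]\le Ce^{-c|u-v|},
\label{disorder}
\end{equation}
uniformly in $D$.

It suffices to prove this at level $t_3$ and for large $R=|u-v|$. Let $\Gamma$ have at most two straight pieces, the first of length $R$. Take any circuit of links around $u$ in the annulus of radii $R/4$ and $R/2$. In the box of each link, $J^\Gamma S$ is a gauge transform of $J$ by a configuration that is unique up to sign. Continue this configuration along the circuit. It returns with the opposite sign, because the circuit crosses $\Gamma$ an odd number of times. The labels are odd, so (\ref{cocycle}) gives
\[
\prod_f\chi_f(J^\Gamma S)=-\prod_f\chi_f(J).
\]
Every such circuit thus contains a link that is faulty for $J$ or for $J^\Gamma S$. By planar duality, these links contain a dual crossing of the annulus. Let $\mathcal E$ be the event that some dual crossing has at least half of its links faulty. Then (\ref{cover}) holds, and (\ref{peierls}) and (\ref{affinity}) give (\ref{disorder}).

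Write $\square(z,n)$ for the dual square of centre $z$ and radius $n$. Appendix B deduces the following mixing property from (\ref{disorder}).

\begin{lemma}\label{mixing}
There are a neighbourhood $\mathcal N$ of $(t,1)$ and a constant $C$ such that the following holds throughout $\mathcal N$. Let $D$ be any rectangle, let $5n\le|z_1-z_2|\le100n$, and put $D_i=D\cap\square(z_i,2n)$. Consider the law of the contours in $\square(z_1,n)\cup\square(z_2,n)$, under the Gibbs measure of $D$ and under the product of those of $D_1$ and $D_2$. The disorder average of the total variation distance between these laws is at most $C/n$.
\end{lemma}

For $(t',\beta)\in\mathcal N$ with $t'>t_3$, compute the labels from $S$ and the auxiliary couplings
\[
\hat J=\frac{t_3}{t'}J+\sqrt{\frac{t_3(t'-t_3)}{t'}}\;\xi ,
\]
treating $\xi$ as additional disorder. Whether a link is broken is a local function of $(\hat J,F)$. So is $\lambda_0S_0$, since both are even in $S$. At $(t,1)$ the fields $\hat J$ and $\hat JS$ both have the law of the disorder at level $t_3$. The Peierls bounds above therefore apply at that point.

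For a bounded local function $G$ of $(\hat J,F)$, the averages $[\langle G\rangle_D]$ are equicontinuous in $(t',\beta)$, uniformly in $D$. Indeed, Lemma \ref{mixing} reduces them, up to an error $C/n$, to finitely many finite systems. In each of these the law of $(J,\hat J,F)$ is continuous in total variation.

Let $p(n)$ be the supremum, over $D$ and $z$, of the averaged probability that a dual path of broken links joins $\square(z,n/4)$ to the complement of $\square(z,n/2)$. For large $n$ this event depends only on the variables in $\square(z,n)$. A path counted by $p(100n)$ crosses the boundaries of $\square(z,30n)$ and $\square(z,45n)$. Cover these boundaries by a bounded number of squares of radius $n/4$. Lemma \ref{mixing} and the independence of the disorder give
\[
p(100n)\le C_3\big(p(n)^2+1/n\big)
\]
for large $n$, uniformly in the parameters.

Fix $\eta'\le1/(4C_3)$. At $(t,1)$ we have $p(n)\to0$, so we can choose a large $n_1$ with $p(n_1)\le\eta'/2$ there and $C_3/n_1\le\eta'/4$. Up to translations of the coarse lattice there are finitely many centres $z$. Equicontinuity therefore gives $p(n_1)\le\eta'$ near $(t,1)$. By induction, $p(100^jn_1)\le2^{-j}\eta'$ for all $j$.

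The labels are $+1$ far outside $D$. If $\lambda_0=-1$, a dual circuit of broken links thus surrounds the origin. Suppose its greatest distance from the origin lies between $100^jn_1$ and $100^{j+1}n_1$. Then it realizes one of a bounded number of the events defining $p(100^jn_1)$. For small $\eta'$, all such circuits together have probability at most $\eta$. The existence of a smaller circuit is a local event. Its probability is at most $\eta$ at $(t,1)$, by (\ref{eta}), and at most $2\eta$ nearby.

Near $(t,1)$, and for all $D$, we conclude that
\[
\big|[\langle S_0\rangle_D]-[\langle\lambda_0S_0\rangle_D]\big|\le6\eta .
\]
The second average is equicontinuous. In a smaller neighbourhood, $[\langle S_0\rangle_D]$ is therefore within $13\eta$ of its value at $(t,1)$, which is at least $m(t)$. Choosing $\delta$ so that $13\eta\le\varepsilon$ proves (\ref{I3}).

\section{Discussion of physical consequences}

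Inequality (\ref{I1}) completes the comparison of the square and cubic lattices made in \cite{MNC}. Define the multicritical point of a slab by its own magnetization. By (\ref{griffiths}), $t_c(\Sigma_k)$ decreases with $k$ and is at least $t_c$. Also by (\ref{griffiths}), in a slab or in $\Z^d$,
\begin{equation}
[\langle S_0S_j\rangle]^{\rm free}\le[\langle S_0\rangle^+_\Lambda]
\qquad(0\in\Lambda,\ j\notin\Lambda).
\label{freefixed}
\end{equation}
Hence (\ref{I1}) gives $t_c(\Sigma_k)\le t$, and so $t_c(\Sigma_k)\to t_c$. For couplings of unit variance the temperature on the NL is $t^{-1/2}$. In three dimensions the result reads
\begin{equation}
T_c^{\rm square}=T_c(\Sigma_0)\le T_c(\Sigma_1)\le\cdots,
\qquad\lim_{k\to\infty}T_c(\Sigma_k)=T_c^{\rm cubic}.
\end{equation}

Free and fixed boundary conditions locate the same transition. For $t>t_c$ the free two-point function of $\Z^d$ is bounded below along coordinate planes, by (\ref{I1}) and (\ref{griffiths}). For $t<t_c$ it tends to zero, by (\ref{freefixed}).

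Reversing the boundary spins changes $[\log Z]$ by at most $Cn^{d-1}$. Inequality (\ref{I2}) therefore shows that the domain-wall free energy has exponent exactly $d-1$ for every $t>t_c$. The lower bound also holds sample by sample. By (\ref{halfmoment}), the probability that $\log(Z_n^+/Z_n^\pm)\le cn^{d-1}$ is at most $e^{-cn^{d-1}/2}$.

Nishimori's inequality \cite{Ni} bounds $|[\langle S_0\rangle^+_\Lambda]_{t,\beta}|$ by $[\langle S_0\rangle^+_\Lambda]_{t,1}^{1/2}$, so there is no magnetization at any temperature when $t<t_c$. In two dimensions (\ref{I3}) supplies the converse: every $t>t_c$ has an open interval of ferromagnetic temperatures. The multicritical point thus lies on the boundary of an open ferromagnetic region, at the strongest disorder that this region approaches. Gauge identities alone should not be expected to give this. For certain correlated disorder, temperature chaos would confine ferromagnetism to the NL itself \cite{Ni26}.

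Our constants are not explicit, and we prove nothing at $t=t_c$. Nor do we prove that the tension vanishes, or that correlations decay exponentially, for all $t<t_c$. Inequality (\ref{I3}) remains open for $d\ge3$, where we have no substitute for the planar Lemma \ref{mixing}.

\appendix
\section*{Appendix A. Construction of the block spins}

We prove Lemma \ref{blocks}. Fix a level and work in infinite volume. Let $\mu$ be the conditional law of $\sigma$ given $Y$. It is a Gibbs measure for the couplings $Y$, symmetric under spin reversal. Let $\mu^\sigma$ be the limit of the conditional laws given $Y$ and the spins outside $\Lambda_n$. Almost surely $\mu^\sigma$ is an extremal Gibbs measure, and the decomposition of a Gibbs measure into extremal ones is unique \cite[section 7.3]{Ge}. Let $w_i$ be the mean of spin $i$ under $\mu^\sigma$. We first show that each $w_iw_j$ is a function of $Y$ alone.

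The free and fixed pressures per site are convex and have the same limit. At a level their derivatives also have the same limit. By (\ref{griffiths}) and monotonicity in the volume, the free and fixed limits of $[\langle S_e\rangle]$ then coincide. By (\ref{gauge}), their difference is $E(\mu^\sigma(S_e)-\mu(S_e))^2$. Hence $\mu^\sigma(S_e)=\mu(S_e)$ almost surely.

Fix a box $\Delta$, and remove the Boltzmann factors of its bonds from $\mu$ and $\mu^\sigma$. The two resulting probability measures do not depend on $Y_\Delta$. The logarithmic Laplace transforms of $(S_e)_{e\subset\Delta}$ under them have equal gradients at the point $Y_\Delta$. Given $\sigma$ and the other couplings, $Y_\Delta$ has a positive density, so the two transforms are identical. Thus $\mu^\sigma$ and $\mu$ agree on all even local functions, and $\mu$ is the average of $\mu^\sigma$ and its spin reversal. By uniqueness of the decomposition, $Y$ determines $w$ up to a global sign.

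The fields $w_i^s\sigma_i$ and $w_i^rw_i^s$, for levels $r<s$, are translation-covariant functions of independent variables. Their means are $m(s)$ and $m(r)$, by the tower property and (\ref{degrade}). By the ergodic theorem there is a cube $\Delta'$ such that, with probability at least $1-\delta/2$,
\begin{equation}
\frac1{|\Delta'|}\sum_{i\in\Delta'}w_i^s\sigma_i>\frac{m_1}2,
\qquad
\frac1{|\Delta'|}\sum_{i\in\Delta'}w_i^rw_i^s>\frac{m_1}2
\tag{A.1}\label{ergodic}
\end{equation}
for all levels and all pairs of levels.

For $\Delta_0\supset\Delta'$ and $i,j\in\Delta'$, put $\Pi_{ij}=E(w_iw_j\mid Y_{\Delta_0})$. Let $i_0$ be the first site maximizing $\Pi_{ii}$, and define
\[
v_i=\Pi_{ii_0},\qquad
\psi_0=\frac1{|\Delta'|}\sum_{i\in\Delta'}v_i\sigma_i,\qquad
a_0=\sgn\psi_0,
\]
with $a_0=\sigma_{i_0}$ if $\psi_0=0$. A gauge transformation by signs $g_i$ multiplies $\Pi_{ij}$ by $g_ig_j$. It leaves $i_0$ unchanged and multiplies $a_0$ by $g_{i_0}$. This gives (a).

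As $N\to\infty$, martingale convergence gives $\Pi_{ij}\to w_iw_j$. On the event (\ref{ergodic}) we then have $|w_{i_0}|>m_1/2$ eventually, and $v_i-w_{i_0}w_i\to0$. For large $N$, with probability at least $1-\delta$ and at all levels,
\[
a_0=\sgn w_{i_0},\qquad|\psi_0|>\frac{m_1^2}4,\qquad
a_0^ra_0^s=\sgn\sum_{i\in\Delta'}v_i^rv_i^s .
\]
The first identity gives (b), since products $w_iw_j$ are functions of $Y$. The other two statements give (d) and (c).

\section*{Appendix B. Mixing away from the line}

We prove Lemma \ref{mixing}. Let $F,F'$ be edge sets and $\pi\subset F\triangle F'$. Replacing $(F,F')$ by $(F\triangle\pi,F'\triangle\pi)$ preserves both $F\triangle F'$ and $w(F)w(F')$. If $\pi$ is chosen as a function of $F\triangle F'$, the map is injective. This is the familiar switching argument \cite{GHS}. It applies to couplings of either sign because the weights $w$ are positive.

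For rectangles $D_1\subset D$, let $\operatorname{bd}D_1$ be the set of vertices of $D_1$ with a neighbour in $D\setminus D_1$. For $u\in D_1$ and $v\in D\setminus D_1$ we have an inequality of Simon--Lieb type \cite{SL},
\begin{equation}
g_D(u,v)\le\sum_{y\in\operatorname{bd}D_1}g_{D_1}(u,y)\,g_D(y,v).
\tag{B.1}\label{simon}
\end{equation}
To see this, take $F\subset D$ with $\partial F=\{u,v\}$ and $F'\subset D_1$ with $\partial F'=\emptyset$. Choose a path from $u$ to $v$ in $F\triangle F'$ by a fixed rule. Switch the part that precedes its first exit from $D_1$.

Next let $D_i$ be one or two disjoint rectangles in $D$, with vertex sets $V_i\subset D_i$. Let $F$ be a Gibbs sample in $D$, and let $F'$ be the union of independent samples in the $D_i$. On the edges inside the $V_i$, their laws have total variation distance at most
\begin{equation}
\sum_i\sum_{u\in V_i}\sum_{y\in\operatorname{bd}D_i}g_{D_i}(u,y)\,g_D(u,y).
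\tag{B.2}\label{tv}
\end{equation}
Indeed, by switching, each term bounds the probability that $F\triangle F'$ joins $u$ to $y$ inside $D_i$. If there is no such connection, switch all components of $F\triangle F'$ that meet the $V_i$. This is a measure-preserving involution which exchanges the two configurations there.

We now carry (\ref{disorder}) off the line by a multiscale induction in the manner of \cite{FS}. We restrict to $t/2<t'<2t$ and $0<\beta<2$, where all constants are uniform. For $0<\gamma\le1$, call $u$ \emph{$(R,\gamma)$-good} if
\[
\sum_{y\in D,\ |y-u|=R}g_D(u,y)<e^{-\gamma R}
\]
for every rectangle $D$ with $u\in D\subset\square(u,R)$, and \emph{bad} otherwise.

Suppose that all vertices of a rectangle $D$ are good, and that $|J_e|\le\log R$ on $D$. Then
\begin{equation}
g_D(u,v)\le\exp(CR\log R-\gamma|u-v|).
\tag{B.3}\label{iterate}
\end{equation}
In fact, as long as $|u-v|>R$, (\ref{simon}) lets us move $u$ by a distance $R$ while increasing $g_D(u,v)$ by a factor at least $e^{\gamma R}$. Since $D$ is finite, this stops within distance $R$ of $v$, after at least $|u-v|/R-1$ moves. There we use the bound $Z^\Gamma/Z\le\exp(2\beta\sum_{e\in\Gamma}|J_e|)$.

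Assume that a vertex is $(R,\gamma)$-bad with probability at most $R^{-100}$. Repeat the following operation, a resampling as in \cite{MT}: if $\square(u,R^3)$ contains a bad vertex, take the first one, $z$, and replace the couplings in $\square(z,R)$ by those of a new independent field. For a prescribed sequence $z_1,\dots,z_4$, each test reads only couplings that are then discarded. The four tests are therefore independent. More than three replacements are thus needed with probability at most $(9R^6R^{-100})^4$. Moreover, all couplings involved are bounded by $\log R$, except with probability $CR^6e^{-c\log^2R}$.

Outside these two events, (\ref{iterate}) holds for the modified couplings. The replacements change $\log g_D$ by at most $CR^2\log R$. So $u$ is $(R^3,\gamma-C\log R/R)$-good for the original couplings. For large $R$ the exceptional probability is at most $(R^3)^{-100}$, and the induction continues.

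To start it, use (\ref{disorder}) and Markov's inequality. At $(t,1)$, a vertex is $(R,\gamma)$-bad with probability at most $CR^5e^{(\gamma/2-c)R}$. Take $\gamma=\min(c,1)$. Choose $R_0$ so large that this bound is less than $R_0^{-100}$, that the induction applies, and that the total loss of rate is less than $\gamma/2$. Write $J_e=t'+\sqrt{t'}\,\xi_e$. For fixed $\xi$, goodness is an open condition on $(t',\beta)$. By Fatou's lemma the starting bound persists in a neighbourhood $\mathcal N$ of $(t,1)$.

Given a large $n$, choose a scale $R$ of the induction with $R^3\le n<R^9$. A union bound and (\ref{iterate}) show that, throughout $\mathcal N$ and with probability at least $1-1/n$,
\begin{equation}
g_D(u,v)\le\exp\big(\sqrt n-\gamma|u-v|/2\big)
\tag{B.4}\label{decay}
\end{equation}
for all rectangles $D$ in a given square of radius $n$ and all $u,v\in D$.

Finally, let $D^{(j)}=D\cap\square(z_1,2^jn)$. For $j\ge8$, (\ref{tv}) and (\ref{decay}) compare the Gibbs measures of $D^{(j+1)}$ and $D^{(j)}$ on $\square(z_1,128n)$, with averaged error at most $C/(2^jn)$. They also compare the measure of $D^{(8)}$ with the product of those of $D_1$ and $D_2$ on the two squares $\square(z_i,n)$, with error $C/n$. Summing these errors proves the lemma.

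\begin{thebibliography}{99}
\bibitem{Bo} Bodineau T 2005 Slab percolation for the Ising model \emph{Probab. Theory Relat. Fields} \textbf{132} 83
\bibitem{GM} Grimmett G R and Marstrand J M 1990 The supercritical phase of percolation is well behaved \emph{Proc. R. Soc. Lond.} A \textbf{430} 439
\bibitem{LP} Lebowitz J L and Pfister C-E 1981 Surface tension and phase coexistence \emph{Phys. Rev. Lett.} \textbf{46} 1031
\bibitem{Pi} Pisztora A 1996 Surface order large deviations for Ising, Potts and percolation models \emph{Probab. Theory Relat. Fields} \textbf{104} 427
\bibitem{DERST} Diskin S, Easo P, Radhakrishnan R R, Sudakov B and Tassion V 2026 Supercritical sharpness of percolation, arXiv:2603.03257
\bibitem{GKPPS} Gunaratnam T S, Krachun D, Panagiotis C, Panis R and Severo F 2026 Supercritical sharpness for the random cluster representation of real-valued spin models, arXiv:2608.18045
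\bibitem{Ni} Nishimori H 1981 \emph{Prog. Theor. Phys.} \textbf{66} 1169; 2001 \emph{Statistical Physics of Spin Glasses and Information Processing} (Oxford University Press)
\bibitem{MNC} Morita S, Nishimori H and Contucci P 2004 Griffiths inequalities for the Gaussian spin glass \emph{J. Phys. A} \textbf{37} L203
\bibitem{HM} Horiguchi T and Morita T 1982 \emph{J. Phys. A} \textbf{15} L75
\bibitem{AMMSS} Abbe E, Massouli\'e L, Montanari A, Sly A and Srivastava N 2017 Group synchronization on grids, arXiv:1706.08561
\bibitem{Ni26} Nishimori H 2026 Physical interpretation of spin-glass models with correlated disorder, arXiv:2611.16765
\bibitem{EA} El Alaoui A 2021 Efficient $\Z_2$ synchronization on $\Z^d$ under symmetry-preserving side information, arXiv:2106.02111
\bibitem{Iba} Iba Y 1999 The Nishimori line and Bayesian statistics \emph{J. Phys. A} \textbf{32} 3875
\bibitem{Ta} Talagrand M 1996 Transportation cost for Gaussian and other product measures \emph{Geom. Funct. Anal.} \textbf{6} 587
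\bibitem{Ne} Nelson E 1973 The free Markoff field \emph{J. Funct. Anal.} \textbf{12} 211
\bibitem{Mo} Montanari A 2008 Estimating random variables from random sparse observations \emph{Eur. Trans. Telecommun.} \textbf{19} 385
\bibitem{FRPU} Feige U, Raghavan P, Peleg D and Upfal E 1994 Computing with noisy information \emph{SIAM J. Comput.} \textbf{23} 1001
\bibitem{Ge} Georgii H-O 1988 \emph{Gibbs Measures and Phase Transitions} (de Gruyter)
\bibitem{GHS} Griffiths R B, Hurst C A and Sherman S 1970 \emph{J. Math. Phys.} \textbf{11} 790
\bibitem{SL} Simon B 1980 \emph{Commun. Math. Phys.} \textbf{77} 111; Lieb E H 1980 \emph{Commun. Math. Phys.} \textbf{77} 127
\bibitem{FS} Fr\"ohlich J and Spencer T 1983 \emph{Commun. Math. Phys.} \textbf{88} 151
\bibitem{MT} Moser R A and Tardos G 2010 A constructive proof of the general Lov\'asz local lemma \emph{J. ACM} \textbf{57} 11
\end{thebibliography}

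\end{document}
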